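# Limits of Edit-Distance Scores for Selecting Sequential Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing an augmentation strategy for a sequential recommender usually takes one training run per candidate. GenPAS (Lee et al., WSDM 2026) avoids most of these runs by scoring training data directly. Its *alignment* $A$ is the mean edit similarity between training and validation inputs with the same target. Its *discrimination* $D$ is the corresponding mean for different targets. High $A$ and low $D$ are preferred. We ask what guarantee this criterion can have.

Suppose that the training distribution equals the validation distribution, targets are balanced, and edit distance is normalized by the longer length. For inputs of length at most $n$ over $d$ items, we prove that the largest possible value of $D/A$ is $\Theta(\min\{n,d\})$. The extremal example has inputs of equal length. Every two inputs with different targets have similarity $\Omega(1)$, while inputs with the same target have mean similarity $O(1/\min\{n,d\})$. Consequently, any positive semidefinite substitute must distort edit similarity by a factor $\Omega(\min\{n,d\})$. We also construct a population on which every configuration retained by the GenPAS filter gives a last-item model Recall@1 of zero, while a discarded configuration gives Recall@1 of one. These are worst-case results with large constants.

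## 1 Introduction

A sequential recommender is trained on input–target pairs cut from user histories, and the choice of pairs strongly affects its accuracy [1, 2, 3]. Lee et al. [1] organize this choice into a three-parameter family, GenPAS. They also propose a heuristic that reduces 100 configurations to 10 without training. It first compares target distributions, and then compares alignment and discrimination.

They support the first comparison with a bias–variance theorem. The second rests on an observed correlation between $A/D$ and accuracy, and on the intuition that good training data contains similar inputs with the correct target. A minimal test of this intuition is to give the score the validation distribution itself. *How badly can alignment and discrimination misjudge perfect training data?*

We answer this question up to a constant factor. With $q=\min\{n,d\}$, our contributions are:

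- **Tight Bound.** For perfect training data with balanced targets, $D/A\le q$ always holds, and $D/A=\Omega(q)$ is possible even when all inputs have one length (Theorem 1). In our example, making every training label wrong improves $A/D$ by a factor $\Theta(q^2)$.
- **Limits on Repair.** A similarity that guarantees $A\ge D$ on such data must differ from edit similarity by a factor $\Omega(q)$ and, for large $q$, by an additive constant (Corollary 1).
- **Failure of the Full Filter.** With the grid, thresholds and data split of [1], the filter can retain only configurations under which a last-item model is always wrong, although Last-Target training makes it always right (Theorem 2).

These results do not contradict the experiments in [1]. They show that turning the observed correlation into a guarantee requires assumptions on user behavior.

## 2 Preliminaries

### 2.1 Problem Setup

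Each user has a history over a catalog of $d$ items. The last two items are held out for validation and testing, leaving a training sequence $s$. A GenPAS configuration $(\alpha,\beta,\gamma)$ successively draws:

1. a user, with probability proportional to $(|s|-1)^\alpha$;
2. a target index $k\in\{2,\dots,|s|\}$, with probability proportional to $(k-1)^\beta$;
3. a start index $j\in\{1,\dots,k-1\}$, with probability proportional to $j^\gamma$.

The input is $(s_j,\dots,s_{k-1})$ and the target is $s_k$. Last-Target is $(0,\infty,-\infty)$. We write $p_{\rm train}$ and $p_{\rm val}$ for the distributions of training and validation pairs.

### 2.2 Scoring Training Data

**Edit Similarity.** Let $\mathrm{ed}$ be the Levenshtein distance, and define
$$M(x,z)=\max\{|x|,|z|\}-\mathrm{ed}(x,z),\qquad \mathrm{sim}(x,z)=\frac{M(x,z)}{\max\{|x|,|z|\}}.$$
The main text of [1] does not spell out its normalization. We use this standard one, which is consistent with the near-zero scores reported there. Section 3.2 discusses an alternative.

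**Alignment and Discrimination.** Draw $(x',y')\sim p_{\rm val}$. Alignment $A$ is the expectation of $\mathrm{sim}(x,x')$ for $x\sim p_{\rm train}(\cdot\mid y')$. Discrimination $D$ is its expectation for $x\sim p_{\rm train}(\cdot\mid y)$, where $y$ is uniform over the training targets other than $y'$. These are the scores of [1], with inputs counted by their sampling weights.

Training data is *perfect* if $p_{\rm train}=p_{\rm val}$. It is *balanced* if the target is uniform on a set of at least two items.

**The Filter.** The grid in [1] is
$$\alpha\in\{-2,-1,0,1,2\},\quad \beta\in\{-1,0,1,2,\infty\},\quad \gamma\in\{-\infty,-1,0,1\}.$$
The first step keeps the 20 configurations with the least KL divergence between training and validation targets. The second ranks these by decreasing $A$ and by increasing $D$. It keeps the 10 whose worse rank is best.

### 2.3 Chains

From now on we number positions from the right, so position 1 holds the most recent item. A *chain* between $x$ and $z$ is a list of $r\ge1$ pairs $(i_t,j_t)$, strictly increasing in both coordinates, with $x_{i_t}=z_{j_t}$. Its *offsets* are $o_t=i_t-j_t$, and its *variation* is $V=\sum_{t<r}|o_{t+1}-o_t|$.

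**Lemma 1.** *Let $\Delta=|x|-|z|$. Then $M(x,z)$ is the maximum of zero and the values*
$$r-\tfrac12\big(|o_1|+V+|\Delta-o_r|-|\Delta|\big)\tag{1}$$
*of all chains. Moreover, repeating every item of both sequences $t$ times multiplies $M$ by $t$.*

Thus edit similarity rewards shared items and charges for changes in their offset. All proofs are in the appendices.

## 3 Analysis of Alignment and Discrimination

### 3.1 A Small Inversion

We first show that $D>A$ can occur on short histories. Take two equally likely targets, with inputs of lengths $\ell$ and $2\ell$ respectively. Each input contains one common item at a uniform position. Its other positions hold a single *filler* item, drawn uniformly from a large set.

Suppose two inputs have different fillers. By (1), if their lengths agree, then $M=1$ when the offset is zero. If their lengths differ, then $M=1$ when the offset lies between $0$ and $\Delta$. Otherwise $M=0$. As the filler set grows, perfect training data therefore has
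$$A\to\frac{5}{8\ell^2},\qquad D\to\frac{\ell+1}{4\ell^2}.$$
Lengths 4 and 8 with 1,000 fillers already give $D>1.9A$.

This example relies on unequal lengths, and its similarities vanish as $\ell$ grows. One might hope to fix it by truncating inputs to a common length or by ignoring weak similarities.

### 3.2 The Worst Case

Our main result rules out both remedies.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following properties. Let $q=\min\{n,d\}$.*

*(a) All perfect, balanced training data with inputs of length at most $n$ over $d$ items satisfies $D\le qA$.*

*(b) If $q\ge C$, there is such data with two targets, all inputs of length exactly $n$, and the target determined by the input, for which*
$$\mathrm{sim}(x,z)\ge c\ \text{ whenever $x,z$ have different targets},\qquad A\le C/q.$$

*In particular, the largest possible value of $D/A$ is $\Theta(q)$.*

Now exchange the two labels in the training data of part (b), and leave validation unchanged. The input and target marginals stay the same, but every label is wrong. The exchange swaps $A$ and $D$, so $A/D$ rises from $O(1/q)$ to $\Omega(q)$. By part (a), no perfect, balanced two-target example gains more than a factor $q^2$ from this exchange.

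**Replacing the Similarity.** Call a symmetric similarity *non-inverting* if it gives $A\ge D$ on all perfect, balanced two-target data. Every positive semidefinite kernel is non-inverting, since $A-D$ is then half the squared distance between the two class means in feature space. This includes the collision probability of any random hash function.

**Corollary 1.** *Let $q\ge C$, and let $\mathrm{sim}'$ be non-inverting on sequences of length $n$ over $d$ items. If $\mathrm{sim}/F\le\mathrm{sim}'\le\mathrm{sim}$ everywhere, then $F\ge cq/C$. If $|\mathrm{sim}'-\mathrm{sim}|\le\eta$ everywhere, then $\eta\ge(c-C/q)/2$.*

**Changing the Normalization.** On equal lengths, the normalization of Yujian and Bo [4] replaces a similarity $v$ by $(1+v)/(3-v)$. This function lies in $[1/3,1]$, so the ratio $D/A$ becomes bounded. However, its derivative lies in $[4/9,1]$, so our example still has $D-A\ge4c/9-C/q$.

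## 4 A Three-Step Construction

A *placement* puts a fixed list of distinct items, in a fixed order, into a row of positions and leaves the rest blank. When comparing two placements, we fill their blanks with different fillers. A chain is then any nonempty subset of the list. Its *free score* is $r-V/8$, which does not change when either placement is translated.

Both classes $y\in\{0,1\}$ will use the same items in the same order. Only the spacing differs.

### 4.1 Lines and Parabolas

Class 0 displaces items along a random line, and class 1 along a random parabola of fixed curvature. The difference between two curves of one class is linear, so few items typically share an offset. The difference between a line and a parabola has a stationary point, near which many items share an offset.

**Lemma 2.** *For every $\Gamma>0$ there are positive integers $P,\tau$ and two distributions of placements of one list in $P$ positions, one per class, such that:*

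*(a) all offsets between any two placements have absolute value at most $\tau$;*

*(b) any two placements of different classes have a chain with $r\ge\Gamma\tau$ and $V\le\tau$;*

*(c) for independent placements of one class, the largest free score $T$ satisfies $\mathbb E e^{T/\tau}\le e$;*

*(d) the relative positions of three fixed items determine the class.*

We call these placements *atoms*.

### 4.2 Shifts at Every Scale

Concatenating atoms would leave a positive similarity within each class. We remove it with random shifts. A chain between different classes has enough matches to pay for following these shifts, while a chain within one class typically does not.

Fix
$$b=10^4,\qquad K=b^2,\qquad L=9b,\qquad \Gamma=3L.$$
Take $P,\tau$ from Lemma 2, and put
$$\tau_j=\tau L^j,\qquad g_j=8b\tau(K/2)^j,\qquad C_0=P+16b\tau.$$

A level-0 block of class $y$ is an atom of that class, with length $n_0=P$. A level-$(j+1)$ block consists of $K$ consecutive slots of length $n_j+g_j$. Each slot holds an independent level-$j$ block of class $y$ on fresh items. That block is shifted by $8\tau_j\xi$, with $\xi$ independent and uniform on $\{0,\dots,b-1\}$.

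The shifted block fits in its slot because $L\le K/2$. The lengths satisfy $n_{j+1}=K(n_j+g_j)$, and hence $K^j\le n_j\le C_0K^j$.

**Lemma 3.** *For two level-$j$ blocks:*

*(a) all offsets have absolute value at most $\tau_j$;*

*(b) if they are independent and of one class, their largest free score $T_j$ satisfies $\mathbb E e^{T_j/\tau_j}\le e$;*

*(c) if their classes differ, then for each $1\le t\le K^j$ they have a chain within their first $C_0t+\tau_j$ positions with $r-V/2\ge L\tau t/2$.*

### 4.3 A Random Drift

Lemma 3 makes the mean similarity within a class polynomially small. One more step gives the optimal order.

Take a level-$J$ block, which has $B=K^J$ atoms. The *nominal position* $p$ of an atom is where it would start if all shifts were zero. Draw $U$ uniformly from $\{0,\dots,B-1\}$ and $\theta$ uniformly from $[0,B/n_J]$, independently of each other and of the block. Move each atom a further $U+\lfloor\theta p\rfloor$ positions. This displacement is nondecreasing in $p$, so the result is a placement of length $n_J+2B$.

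**Lemma 4.** *Two drifted blocks of different classes always have $M\ge B$. Two independent drifted blocks of one class have $\mathbb EM=O(1)$, uniformly in $J$.*

## 5 Consequences for the Parameter Search

Theorem 1 compares arbitrary training distributions. We now show that the inversion can also arise among GenPAS configurations. The *last-item model* predicts the most probable training target given the last input item.

**Theorem 2.** *There is a finitely supported distribution of user histories for which the following hold at the population level, with the split and grid of Section 2.*

1. *The first filtering step keeps exactly the 20 configurations with $\beta=\infty$. All have KL divergence zero.*
2. *Among these, each of the 16 with $\alpha\ne0$ has strictly higher $A$ and strictly lower $D$ than each of the four with $\alpha=0$.*
3. *The last-item model has test Recall@1 equal to $0$ under those 16, and equal to $1$ under those four, which include Last-Target.*

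All ten configurations returned by the filter thus have zero recall. Combining the two scores differently cannot help, because the harmful configurations win on both. In the example, users with unusually short or long histories have exchanged labels. Every nonzero $\alpha$ in the grid concentrates on these users, and edit similarity rewards their labels.

## 6 Related Work

**Data Augmentation for Recommendation.** Petrov and Macdonald [2] sample targets by recency. Lee et al. [1] introduce the framework and scores studied here. Dang et al. [3] examine how subsequence splitting affects target frequencies and model comparisons. We know of no earlier worst-case analysis of alignment and discrimination.

**Learning with Similarities.** Balcan and Blum [5] give learning guarantees under the assumption that most points are more similar, on average, to their own class. Kowalczyk and Chapelle [6] study the reverse phenomenon, called anti-learning, on finite point sets.

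**Geometry of Edit Distance.** Cortes et al. [7] show that edit distance is not negative definite. Its distortion into $\ell_1$ has been studied extensively [8, 9]. Such bounds concern ratios of distances and do not control similarities near zero.

The closest work is that of Chierichetti et al. [10] on Ulam similarity, the normalized longest common subsequence of two permutations. They build two families whose mean cross similarity exceeds their mean internal similarity by a factor $\Omega(n^{0.12})$, and deduce a hashing lower bound. Corollary 1 uses their deduction. That hashing problem is studied further in [11]. A linear ratio of means is impossible for Ulam similarity, because its mean within any class is at least $n^{-2/3}$ [12]. To our knowledge, Theorem 1 is the first tight bound on this ratio for Levenshtein similarity.

**Techniques.** Section 4.1 is a discrete use of stationary phase. Section 4.2 is in the spirit of the tree-based unpredictable paths of Benjamini et al. [13], and uses the standard bound of a maximum by a partition function.

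## 7 Conclusions and Future Directions

On perfect, balanced data, the elementary bound $D\le\min\{n,d\}A$ is optimal up to a constant. The same construction can make the GenPAS filter discard the configurations that succeed.

Our main examples are adversarial and need very long histories. Theorem 2 concerns a last-item model, and we make no claim about trained transformers. It remains open which testable properties of real histories make the filter reliable.

## Appendix A. Proofs of the Lemmas

### A.1 Proof of Lemma 1

The items that an edit script leaves untouched form a chain or the empty set. A gap with $a$ items of $x$ and $a'$ items of $z$, none untouched, has optimal cost $\max\{a,a'\}=(a+a'+|a-a'|)/2$. Summing over the $r+1$ gaps of a chain gives
$$\tfrac12(|x|+|z|)-r+\tfrac12\big(|o_1|+V+|\Delta-o_r|\big).$$
Subtracting this from $\max\{|x|,|z|\}$ gives (1). The empty set gives zero.

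For repetition, repeating an edit script shows that the new distance is at most $t\,\mathrm{ed}(x,z)$. Conversely, let $E(i,j)$ be the distance between the first $i$ items of $x$ and the first $j$ of $z$. Cut each unit square along its increasing diagonal and extend $E$ affinely on each triangle.

Both partial derivatives are at most 1. In the square ending at $(i,j)$, their sum is $E(i,j)-E(i-1,j-1)\le\mathbf 1[x_i\ne z_j]$. An alignment of the repeated sequences is a path from $(0,0)$ to $(|x|,|z|)$ with steps $(1/t,0)$, $(0,1/t)$ and $(1/t,1/t)$. Each step raises $tE$ by at most its cost. The total cost is therefore at least $t\,\mathrm{ed}(x,z)$. ∎

By the triangle inequality, the value (1) is at most $r$ and satisfies
$$r-\frac V2-\frac{|o_1|+|o_r|}2\ \le\ \text{value}\ \le\ r-\frac V2+\frac{|o_r-o_1|}2.\tag{2}$$

### A.2 Proof of Lemma 2

**Profiles.** Fix an integer $h\ge2$ and let $m=2h^2+1$. A profile of class $y$ is
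$$\phi(a)=\lfloor ua+ya^2/h^2\rfloor,\qquad a\in\{-h^2,\dots,h^2\},$$
with $u$ uniform on $[0,1]$. Its values lie in $[-h^2,2h^2]$. For two profiles, let $G$ be the size of the largest level set of $\phi-\phi'$.

Suppose $\phi$ has class 1 and $\phi'$ has class 0. Before rounding, their difference is $(a-a^*)^2/h^2$ plus a constant, with $|a^*|\le h^2/2$. At least $2h$ indices satisfy $|a-a^*|\le h$. On these, the unrounded difference varies by at most 1, so $\phi-\phi'$ takes at most three values. Hence $G\ge h/2$.

Suppose the classes agree. Then $\phi(a)-\phi'(a)=v$ implies $|(u-u')a-v|<1$, so $G\le\min\{m,1+2/|u-u'|\}$. The density of $|u-u'|$ is at most 2, which gives
$$\mathbb EG\le1+2\int_0^1\min\{m,2/\delta\}\,d\delta\le\kappa:=\lceil5+4\ln m\rceil.$$

**Atoms.** Let $R=24mh^2$ and $\tau=2mR\kappa$. A *round* has $m$ consecutive cells of length $R+1$, indexed by $a$. Cell $a$ holds one fresh item, at position $1+8m(\phi(a)+h^2)$ within the cell. A *segment* is $R$ rounds using one profile. An atom is $m$ segments with independent profiles of one class.

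(a) Every offset is a multiple of $8m$ of absolute value at most $R\le\tau$.

(b) In each segment, take all items with the most frequent offset. Then $r\ge mRh/2=\tau h/(4\kappa)$ and $V\le2mR\le\tau$. Since $\kappa=O(\log h)$, we can choose $h$ with $h/(4\kappa)\ge\Gamma$.

(c) Consider a chain inside one segment that changes offset $f$ times, so that $V\ge8mf$. Cut it at these changes and at round boundaries. This leaves at most $R+f$ pieces, each with at most $G\le m$ items. Thus $r\le RG+mf\le RG+V/8$.

Summing over segments gives $T/\tau\le\sum_{i=1}^mG_i/(2m\kappa)$, with independent $G_i$. Each summand is at most 1, and $e^v\le1+2v$ on $[0,1]$. Therefore $\mathbb Ee^{T/\tau}\le(1+1/m)^m\le e$.

(d) The quantity $\phi(h^2)+\phi(-h^2)-2\phi(0)$ is nonpositive in class 0 and positive in class 1. It is proportional to the second difference of the positions of three items in the first round. ∎

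### A.3 Proof of Lemma 3

(a) This follows by induction from $\tau_j+8(b-1)\tau_j\le\tau_{j+1}$.

(b) The case $j=0$ is Lemma 2(c). For two level-$(j+1)$ blocks, let $T^{(i)}$ be the largest free score in slot $i$, and let $\zeta_i=\xi_i-\xi_i'$. These $2K$ variables are independent, and each $\zeta_i$ takes any given value with probability at most $1/b$.

When a chain passes from slot $i$ to slot $i'$, its offset changes by at least $8\tau_j|\zeta_i-\zeta_{i'}|-2\tau_j$. A chain that visits exactly the slots $i_1<\dots<i_k$ therefore satisfies
$$\frac{r-V/8}{\tau_j}\le\sum_{t=1}^k\frac{T^{(i_t)}}{\tau_j}+\sum_{t=1}^{k-1}\Big(\frac14-|\zeta_{i_{t+1}}-\zeta_{i_t}|\Big).$$
We exponentiate and sum over all nonempty sets of slots. Since $e^{1/4}\sum_{v\in\mathbb Z}e^{-|v|}<3$, conditioning successively on the $\zeta_{i_t}$ gives
$$\mathbb Ee^{T_{j+1}/\tau_j}\le\sum_{k=1}^K\binom Kk e^k\Big(\frac3b\Big)^{k-1}\le\frac b3\Big(1+\frac{3e}b\Big)^{b^2}\le e^{9b}.$$
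As $\tau_{j+1}=9b\tau_j$, Jensen's inequality yields $\mathbb Ee^{T_{j+1}/\tau_{j+1}}\le e$.

(c) Number the atoms from zero. If atom $a$ has base-$K$ digits $a_i$, the number of positions before its nominal position is $\sum_i a_in_{i+1}/K\le C_0a$. Its total shift is at most $\sum_{i<j}8(b-1)\tau_i\le\tau_j$. So the first $t$ atoms lie within the first $C_0t+\tau_j$ positions.

Concatenate their chains from Lemma 2(b), which gives $r\ge3L\tau t$. At most $t/K^{i-1}$ consecutive pairs of these atoms have a smallest common block of level $i$. By (a), each such pair adds at most $2\tau_i$ to the variation. Hence
$$V\le\tau t+\sum_{i\ge1}\frac{2\tau L^it}{K^{i-1}}\le5L\tau t,$$
and $r-V/2\ge L\tau t/2$. ∎

### A.4 Proof of Lemma 4

**Different Classes.** Use Lemma 3(c) with $t=B$. Each drift is nondecreasing with total increase at most $B$, so the drifts add at most $2B$ to the variation. All offsets have absolute value at most $\tau_J+2B$. By (2) and $\tau_J\le\tau B$,
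$$M\ge L\tau B/2-B-(\tau B+2B)\ge B.$$

**One Class.** Implied constants here do not depend on $j$ or $J$. Let $Z=U-U'$ and $\sigma=\theta-\theta'$. They are independent of each other and of the undrifted blocks. Each value of $Z$ has probability at most $1/B$. Also $|\sigma|\le1$, and $\sigma$ has density at most $C_0$.

Assign every chain to the smallest block containing its items. Fix a block $I$ of level $j$. Let $T_I$ be its largest free score before the drift, and put $Y_I=2(T_I+\tau_j)$. Lemma 3(b) gives $\mathbb EY_I^3=O(\tau_j^3)$.

A chain assigned to $I$ has offsets
$$o_t=o_t^0+Z+\sigma p_t+e_t,\qquad |e_t|\le1.$$
Here $o^0_t$ is the undrifted offset, and $p_1\le\dots\le p_r$ are the nominal positions of the atoms containing the items. Let $V^0$ be the undrifted variation and let $w=p_r-p_1$. Then
$$V\ge V^0-|\sigma|w-2r,\qquad V\ge|o_r-o_1|\ge|\sigma|w-2\tau_j-2.$$
Adding these with weights $1/6$ and $1/3$ gives
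$$r-\frac V2\le\frac43\Big(r-\frac{V^0}8\Big)+\frac{2\tau_j+2}3-\frac{|\sigma|w}6\le Y_I-\frac{|\sigma|w}6.$$
Since $\Delta=0$, the value (1) of the chain is at most
$$Y_I-|\sigma|w/6-|o_1|/2.\tag{3}$$

Let $\mathcal E_I$ be the event that some chain assigned to $I$ has positive value. It forces two conditions.

First,
$$|\sigma|\le6Y_I(2/K)^{j-1}.\tag{4}$$
For $j=0$ this is automatic. For $j\ge1$, the chain starts and ends in different slots of $I$. Thus $w\ge g_{j-1}\ge(K/2)^{j-1}$, and (4) follows from (3).

Second, $|o_1|\le2Y_I$. Given $\sigma$ and the undrifted blocks, the possible values of $o_1-Z$ over all items of $I$ lie in an interval of length $2\tau_j+|\sigma|n_j+2$. Under (4), this length is $O(2^jY_I)$. So $Z$ must lie in a set of $O(2^jY_I)$ integers determined by the conditioning.

Integrating first over $Z$ and then over $\sigma$ gives
$$\Pr(\mathcal E_I\mid\text{undrifted blocks})=O\Big(\frac{2^jY_I}{B}\cdot\frac{2^jY_I}{K^j}\Big).$$
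By (3), $M\le\sum_IY_I\mathbf 1[\mathcal E_I]$. There are $B/K^j$ blocks of level $j$, so
$$\mathbb EM=O\Big(\sum_{j=0}^J\frac B{K^j}\cdot\frac{4^j\tau_j^3}{BK^j}\Big)=O\Big(\sum_{j\ge0}\Big(\frac{4L^3}{K^2}\Big)^j\Big)=O(1),$$
because $4L^3/K^2=2916/b<1$. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

**Part (a).** For input distributions $\mu,\nu$, let $S(\mu,\nu)$ be the mean similarity of independent draws. For $t>0$ and $1\le i\le n$, define $v_i^t\in\mathbb R^d$ by
$$v_i^t(a)=\mu\{x: i\le|x|\le t,\ x_i=a\}.$$
Define $w_i^t$ from $\nu$ in the same way. We use the identity
$$\frac1{\max\{|x|,|z|\}}=\int_0^\infty\mathbf 1[|x|\le t]\,\mathbf 1[|z|\le t]\,\frac{dt}{t^2}.$$

By Lemma 1, $M$ is at least the number of indices $i$ with $x_i=z_i$. Hence
$$S(\mu,\mu)\ge\int\sum_i\|v_i^t\|_2^2\,\frac{dt}{t^2},$$
and likewise for $\nu$. Also, $M$ is at most the number of pairs $(i,j)$ with $x_i=z_j$, and at most $\min\{|x|,|z|\}$. So $S(\mu,\nu)$ is at most the integral against $dt/t^2$ of either of
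$$\sum_{i,j}\langle v_i^t,w_j^t\rangle\le\frac n2\sum_i\big(\|v_i^t\|_2^2+\|w_i^t\|_2^2\big),$$
$$\sum_i\|v_i^t\|_1\|w_i^t\|_1\le\frac d2\sum_i\big(\|v_i^t\|_2^2+\|w_i^t\|_2^2\big).$$
Thus $S(\mu,\nu)\le\frac q2\big(S(\mu,\mu)+S(\nu,\nu)\big)$. Averaging over ordered pairs of distinct targets gives $D\le qA$.

**Part (b).** Let $C_1=C_0+2$ and assume $q\ge C_1$. Choose the largest $B=K^J$ with $C_1B\le q$, so that $B>q/(C_1K)$. Given a uniform target $y\in\{0,1\}$, generate the input as follows.

1. Draw a drifted block of class $y$. Its length $n'$ lies in $[B,C_1B]$.
2. Fill its blanks with one item, drawn independently and uniformly from $B$ fresh fillers.
3. Repeat each item $t=\lfloor n/n'\rfloor$ times, and pad on the left with the filler to length $n$.

This uses at most $(P+1)B\le d$ items. By Lemma 2(d), the input determines the target.

For different classes, Lemmas 1 and 4 give $M\ge tB$ before padding. Equal fillers and padding only add chains, and $\Delta$ remains zero. Hence $\mathrm{sim}\ge tB/n\ge1/(2C_1)$.

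For one class, the fillers coincide with probability $1/B$. Otherwise padding adds no chains, and Lemmas 1 and 4 give $\mathbb EM=O(t)$. Thus $A\le1/B+O(t/n)=O(1/q)$. ∎

**Corollary 1.** Compute $A',D'$ for this example using $\mathrm{sim}'$, so that $D'\le A'$. The multiplicative hypothesis gives $c/F\le D'\le A'\le C/q$. The additive hypothesis gives $c-\eta\le D'\le A'\le C/q+\eta$. ∎

## Appendix C. Proof of Theorem 2

**Population.** Fix a small $\varepsilon\le1/4$ with $1/\varepsilon$ an integer, and let $n=n_J$. Below, $o(1)$ refers to $J\to\infty$ with $\varepsilon$ fixed. Constants in $O$ and $\Omega$ do not depend on $\varepsilon$.

A user has a uniform class $y$ and an independent size $\lambda$. The size equals $\lfloor\varepsilon^2n\rfloor$, $n$ or $n/\varepsilon^2$ with probabilities $\varepsilon$, $1-2\varepsilon$ and $\varepsilon$. Users of size $n$ are *typical*.

Draw an undrifted level-$J$ block of class $y$ and one of $B=K^J$ fillers. Fill the blanks, extend to the left with the filler, and keep the $\lambda-1$ most recent items. Call this the *body*. With two fresh items $a_0,a_1$, the history in chronological order is
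$$\begin{cases}\text{body},\,a_y,\,a_y,\,a_y,\,a_y&\text{for typical users},\\ \text{body},\,a_y,\,a_{1-y},\,a_{1-y},\,a_{1-y}&\text{otherwise}.\end{cases}$$
The training sequence has length $\lambda+1$, so its sampling weight is $\lambda^\alpha$.

**Claim 1.** The validation target is uniform on $\{a_0,a_1\}$, as is the training target when $\beta=\infty$. Every finite $\beta$ also puts positive mass on body items. Exactly 20 configurations therefore have zero divergence. Assume $\beta=\infty$ from now on.

**Claim 3.** For $\alpha=0$, typical users have training mass $1-2\varepsilon$. For $|\alpha|\ge1$, comparison with the long or the short users bounds their mass by $\varepsilon^{2|\alpha|-1}\le\varepsilon$.

Taking $\varepsilon<1/4$, the model therefore repeats the last item when $\alpha=0$, and switches between $a_0$ and $a_1$ otherwise. Every test target repeats the preceding item. The recalls are 1 and 0 respectively.

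**Claim 2.** Compare independent training and validation inputs of lengths $\ell$ and $\ell'$. Here $\ell'=\lambda'+1\ge\varepsilon^2n$, where $\lambda'$ is the validation user's size. Removing the items $a_0,a_1$ changes $M$ by $O(1)$, and cropping a body preserves the positions of the remaining items. Note that $\tau_J=o(n)$.

For equal classes and different fillers, (2) and Lemma 3(a) give $M\le T_J+\tau_J+O(1)$. Lemma 3(b) gives $\mathbb ET_J\le\tau_J$, and the fillers coincide with probability $1/B$. So the mean similarity for equal classes is $o(1)$, uniformly in the lengths.

For different classes, apply Lemma 3(c) with $t=\lfloor(\min\{\ell-1,\ell'-2,n\}-\tau_J)/C_0\rfloor$ when this is positive. With (2), we obtain
$$\frac{\min\{\ell,\ell',n\}}{C_0\max\{\ell,\ell'\}}-o(1)\le\mathrm{sim}\le\frac{\min\{\ell,\ell'\}}{\max\{\ell,\ell'\}}.\tag{5}$$
When $t\le0$, the lower bound is trivial.

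A training user of size $\lambda$ has $\ell=\lambda-j+1$, where $\Pr(j)\propto j^\gamma$. This length decreases stochastically as $\gamma$ increases. At $\gamma=1$, each length has probability at most $2/\lambda$, and $\Pr(\ell\ge\lambda/2)\ge1/4$. Hence, for every $\gamma$ in the grid and every $0<v\le1$,
$$\Pr(\ell\ge\lambda/2)\ge\tfrac14,\qquad \mathbb E\min\{1,v\lambda/\ell\}\le2v\big(1+\ln(1/v)\big).\tag{6}$$

Sizes and crop lengths are independent of the target. Two users with the same target have different classes exactly when one is typical and the other is not. Two users with different targets have different classes exactly when both or neither are typical.

*Case $\alpha=0$.* Exactly one user is typical with probability at most $4\varepsilon$. The sizes then differ by a factor of at least $\varepsilon^{-2}$. If the validation user is larger, (5) bounds the similarity by $\varepsilon^2$. Otherwise $\ell'\le2\varepsilon^2\lambda$, and (5) and (6) bound its mean by $O(\varepsilon^2\ln(1/\varepsilon))$.

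For discrimination, with probability at least $1/16$ both users are typical and $\ell\ge n/2$. Therefore
$$A\le O\big(\varepsilon^3\ln(1/\varepsilon)\big)+o(1),\qquad D\ge\frac1{32C_0}-o(1).$$

*Case $\alpha\ne0$.* With probability at least $(1-\varepsilon)(1-2\varepsilon)/4$, the training user is not typical, the validation user is typical, and $\ell\ge\lambda/2$. On this event, (5) gives similarity at least $\varepsilon^2/(2C_0)-o(1)$ for equal targets. The probability that both or neither user is typical is at most $3\varepsilon$. Therefore
$$A\ge\Omega(\varepsilon^2)-o(1),\qquad D\le3\varepsilon+o(1).$$

Choose $\varepsilon$ small enough and then $J$ large enough. Every configuration in the second case then has strictly larger $A$ and strictly smaller $D$ than every configuration in the first. ∎
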